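# The Logarithm in Sketching for M-Estimators: Tight Bounds for Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oblivious sketches for $\ell_1$ and $\ell_2$ regression on an $n\times d$ matrix can have a number of rows independent of $n$. The Huber measure is pieced together from these two norms, yet its known constant-factor sketches grow with $n$. We show that they must. For $n\ge(d/\varepsilon^2)^2$, the number of rows needed for $(1+\varepsilon)$-approximate Huber regression is $\Theta(d\varepsilon^{-2}\log n)$. The lower bound allows any decoder. It also allows arbitrary linear measurements of the entries of the input, of which $\Theta(d^2\varepsilon^{-2}\log n)$ are needed.

The logarithm is needed for every constant approximation factor, and for other robust measures such as $L_1-L_2$ and Fair. If the measure behaves like $|a|^{p_0}$ near zero and like $|a|^{p_1}$ near infinity, with $p_0,p_1\in[1,2]$, then a large constant factor takes $\Theta(d)$ rows when $p_0\le p_1$, and $\Theta(d\log n)$ rows when $p_0>p_1$. The lower bounds come from the entropy of stable noise. The upper bounds come from a new estimator, based on the failure of the parallelogram law.

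## 1 Introduction.

Sketching solves an overconstrained regression problem, given by $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, from the products $SA$ and $Sb$, where $S$ is a random matrix drawn without looking at the input. For least squares, $O(d/\varepsilon)$ rows give relative error $\varepsilon$ [3, 20]. For $\ell_p$ regression with $1\le p<2$, Indyk's stable sketches [8] do so with $\tilde O(d/\varepsilon^2)$ rows [15]. Neither bound involves $n$.

**M-estimators.** Given a measure function $G$, put $\|z\|_G\equiv\sum_iG(z_i)$. An M-estimator minimizes $\|Ax-b\|_G$, and we write $\mathtt{OPT}$ for the minimum. The main example is the Huber measure

$$H_\tau(a)\equiv\begin{cases}a^2/2\tau&|a|\le\tau,\\ |a|-\tau/2&|a|>\tau.\end{cases}$$

Since $H_\tau(a)=\tau H_1(a/\tau)$, it is enough to study $H\equiv H_1$.

Clarkson and Woodruff [4] obtained constant-factor approximations for a broad class of M-estimators with $\mathrm{poly}(d\log n)$ rows. Their *M-sketch*, adapted from Verbin and Zhang [22], stacks levels that sample the coordinates at geometrically decreasing rates, as in the frequency moment algorithm of [9]. Such levels reappear in sketches for Tukey and logistic regression [2, 16]. They also appear in the Lévy-Tower of Pettie and Wang [18], which estimates $\|z\|_G$ for one vector with $O(\varepsilon^{-2}\log n)$ counters when $G$ is a Lévy–Khintchine exponent.

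For $\ell_1$ and $\ell_2$ the levels can be dispensed with. Huber regression interpolates between these two problems, and the Huber algorithm of [4] samples using only $\ell_1$ and $\ell_2$ information. This suggests a question: *does Huber regression have a sketch whose size is independent of $n$?* We ask it in a model that leaves the algorithm as free as possible.

**Definition 1.1.** *A* linear sketch with $M$ measurements *is a random linear map $\mathcal S:\mathbb R^{n\times(d+1)}\to\mathbb R^M$, drawn independently of the input, together with an arbitrary decoder that sees $\mathcal S$ and $\mathcal S([A\ b])$. It solves one of the following problems if, for each input, it succeeds with probability at least $2/3$.*

- $C$-regression: *output $\hat x$ with $\|A\hat x-b\|_G\le C\cdot\mathtt{OPT}$.*
- $\varepsilon$-evaluation: *output a function whose value at every $x$ is $(1\pm\varepsilon)\|Ax-b\|_G$.*

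A matrix $S$ with $m$ rows is the special case $\mathcal S([A\ b])=S[A\ b]$, with $M=m(d+1)$.

**The Huber measure.** The answer to our question is no, and we determine the cost up to a constant factor.

**Theorem 1.1.** *(Sketching Dimension of Huber Regression) Let $\varepsilon$ be at most a small absolute constant, and let $n\ge(d/\varepsilon^2)^2$. The least number of measurements that solves $(1+\varepsilon)$-regression for $H$ is $\Theta(d^2\varepsilon^{-2}\log n)$. The least number of rows of a sketching matrix that does so is $\Theta(d\varepsilon^{-2}\log n)$.*

We know of no earlier lower bound on sketching dimension for these measures that grows with $n$. Li, Wang and Woodruff [14] prove bounds of $\tilde\Omega(d/\varepsilon^2)$ bits for evaluating M-estimators. Mai et al. [15] allow arbitrary decoders, but study sparse regression, where a logarithm arises from the choice of support. The logarithm in the streaming bounds for $\ell_p$ [12] accounts for the bits in a counter, whereas ours counts measurements of unlimited precision. For upper bounds, row sampling for Huber has been improved to nearly linear size in $d$ [17, 10], but the sample depends on the input.

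**Conditions on $G$.** As in [4], $G$ is always even, non-decreasing in $|a|$, and zero only at zero, and for some $C_G>0$,

$$C_G\left|\frac a{a'}\right|\le\frac{G(a)}{G(a')}\le\left|\frac a{a'}\right|^2\qquad\text{when }|a|\ge|a'|>0.\tag{1.1}$$

In particular $G$ is continuous and unbounded. Call $G$ *tapered* if

$$\int_0^\infty G(a)\,a^{-1-p}\,da<\infty\qquad\text{for some }p\in(1,2).\tag{1.2}$$

Every $G$ that is quadratic near zero and linear near infinity is tapered. Say that $G$ has *concave influence* if $G'$ is non-decreasing and concave on $(0,\infty)$. Our lower bounds use the first property, and our $(1+\varepsilon)$ upper bounds use the second. The Huber, $L_1-L_2$ and Fair measures have both.

**General M-estimators.** For $G$ with both properties, and $n,\varepsilon$ as in Theorem 1.1, Theorems 2.1 and 3.1 give the following numbers of rows.

| Problem | Rows |
|---|---|
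| $C$-regression, for any constant $C>1$ | $\Theta(d\log n)$ |
| $\varepsilon$-evaluation, when $d\ge\log\log n$ | $\Theta(d\varepsilon^{-2}\log n)$ |
| $(1\pm\varepsilon)$-estimation of the measure of one vector | $\Theta(\varepsilon^{-2}\log n)$ |

The last line matches the number of counters in the Lévy-Tower. The cost also depends on the order in which the two regimes of $G$ occur. By Theorem 4.1, a constant factor takes $\Theta(d)$ rows for $\max\{|a|,a^2\}$, and $\Theta(d\log n)$ rows for $\min\{|a|,a^2\}$.

These results concern dimension only. Our sketch is dense and its decoder minimizes a non-convex function, so we do not improve the running times of [4].

### 1.1 Techniques.

**Lower bound.** A linear sketch of $z$ is also a sketch of every multiple $\lambda z$. This is of no use for $\ell_p$, but the Huber measure has a threshold, and different multiples bring different coordinates near it. Take noise with independent $3/2$-stable entries. Over a polynomial range of $\lambda$, most of its Huber cost comes from entries of about the threshold size. A signal planted at any of $\Omega(\log n)$ magnitudes can therefore be exposed by rescaling, and then recovered by regression.

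We bound the information that the sketch holds about all these signals together. Add them to the noise one at a time. Each raises the entropy of the sketch by exactly the information that the sketch then holds about it. But the signals are disjoint pieces of a second stable vector, and adding that whole vector only dilates the noise. So the total rise in entropy is $O(M)$.

Price and Woodruff [19] used the capacity of a Gaussian channel to bound the number of measurements in sparse recovery, and our argument descends from theirs. Reading entropy increments as information is classical for random walks [11]. We gain the factor $\varepsilon^{-2}$ from a strong data processing inequality, as is done for correlation estimation in [6].

**Upper bound.** Summing $H$ over the buckets of every level counts the small coordinates once per level. The remedy in [4] is to clip each level. We instead apply to pairs of buckets the *parallelogram defect*

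$$\Delta(y,y')\equiv H(y)+H(y')-\tfrac12H(y+y')-\tfrac12H(y-y').$$

It vanishes in the quadratic regime, and it vanishes when either bucket is empty. Thus it suppresses both the small coordinates and the rare large ones. With Poisson sampling, its weighted expectations telescope over the levels to $\|z\|_H$. The rows are those of a Lévy tower [18], and the telescoping resembles antithetic multilevel Monte Carlo [5]. We show that the errors of the levels are summable, uniformly over a subspace, so that no further logarithm is lost.

### 1.2 Outline.

The lower bounds are in §2, and the sketch that matches them is in §3. In §4 we combine the two.

## 2 Lower Bounds for Tapered Measures.

Fix a tapered $G$ and an exponent $p$ satisfying (1.2). Logarithms are natural. The following theorem is proven in §2.3.

**Theorem 2.1.** *(Lower Bounds) There is $c>0$, depending only on $G$ (and on $C$ in part 3), such that for $\varepsilon\le c$:*

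1. *$(1+\varepsilon)$-regression for $H$ needs $M\ge c\,d^2\varepsilon^{-2}\log(cn\varepsilon^3/d)$.*
2. *$\varepsilon$-evaluation for $G$ needs $M\ge c\,d^2\varepsilon^{-2}\log(cn\varepsilon^3/d)$. The bound for $d=1$ also holds for estimating $\|z\|_G$ within $1\pm\varepsilon$, for one vector $z$, with probability $2/3$.*
3. *For any constant $C\ge1$, $C$-regression for $G$ needs $M\ge c\,d^2\log(cn/d)$.*

### 2.1 Stable Noise.

For a symmetric Lévy measure $\nu$, let $\mathrm{ID}(\nu)$ be the law with characteristic function $\exp(-\int(1-\cos\omega a)\,\nu(da))$. When $\nu$ is finite, this is the law of the sum of the points, or *jumps*, of a Poisson process of intensity $\nu$. Adding independent variables adds their Lévy measures.

Put $\nu_\rho(da)\equiv\rho|a|^{-1-p}da$. The law $\mathrm{ID}(\nu_\rho)$ is $p$-stable, and multiplication by $\lambda>0$ turns $\nu_\rho$ into $\nu_{\lambda^p\rho}$.

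The second claim below is a version of Lemmas 3.11 and 3.12 of [4].

**Lemma 2.1.** *The functions $\sqrt G$ and $\|\cdot\|_G^{1/2}$ are subadditive. If $Y\sim\mathrm{ID}(\nu)$, then $\mathbf E\,G(Y)\le2\int G\,d\nu$.*

*Proof.* On $(0,\infty)$, the function $\sqrt{G(a)}$ is non-decreasing and $\sqrt{G(a)}/a$ is non-increasing. Hence $\sqrt G$ is subadditive, and by Minkowski's inequality so is $\|\cdot\|_G^{1/2}$.

Let $a_1,a_2,\dots$ be finitely many nonzero numbers, and let $\sigma^2=\sum a_i^2$. By (1.1), $G(y)\le G(\sigma)(1+y^2/\sigma^2)$ for all $y$, and $G(\sigma)\le\sum G(a_i)$. With random signs, therefore, $\mathbf E\,G(\sum\pm a_i)\le2\sum G(a_i)$. For finite $\nu$, condition on the magnitudes of the jumps and apply this bound. For general $\nu$, remove the small jumps and use Fatou's lemma. ∎

**Lemma 2.2.** *(Shared Capacity) Let $J_1,\dots,J_L$ be disjoint symmetric Borel sets, and let $K>0$. Let $Z,E_1,\dots,E_L$ be independent arrays of the same shape, with independent entries of law $\mathrm{ID}(\nu_1)$ in $Z$ and $\mathrm{ID}(\nu_K|_{J_j})$ in $E_j$. Put $X_j\equiv Z+E_1+\dots+E_j$. Then for every linear map $\mathcal T$ into $\mathbb R^M$,*

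$$\sum_{j=1}^LI(E_j;\mathcal TX_j)\le\frac Mp\log(1+K).$$

*Proof.* Replacing $\mathbb R^M$ by the range of $\mathcal T$, we may assume that $\mathcal T$ is onto. Then $\mathcal TZ$ has an integrable characteristic function, so each $\mathcal TX_j$ has a bounded density. It also has a finite first moment, so its differential entropy $h_j$ is finite. Since $E_j$ is independent of $X_{j-1}$,

$$I(E_j;\mathcal TX_j)=h_j-h_{j-1}.$$

Now add to $X_L$ an independent array whose entries are independent, with Lévy measure $\nu_K$ restricted to the complement of $\bigcup_jJ_j$. This cannot lower the entropy of the image under $\mathcal T$. The sum has entries of law $\mathrm{ID}(\nu_{1+K})$, so it is distributed as $(1+K)^{1/p}Z$. Hence $h_L\le h_0+(M/p)\log(1+K)$. ∎

### 2.2 The Hard Instance.

Let $k\equiv\lceil d/2\rceil$, $r\equiv\max\{1,\lfloor d/2\rfloor\}$, $n_0\equiv\lfloor(n-r)/k\rfloor$, and $N\equiv kn_0$. Split $[N]$ into $k$ *blocks* of size $n_0$.

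The instance has a signal strength $K\ge1$ and a correlation $\gamma\in(0,1]$, both chosen later. Constants hidden by $O(\cdot)$ depend only on $G$, and not on $K$ or $\gamma$. Let $C_1$ be a constant that is large compared with them.

**The scales.** Using (1.2), choose $R\ge4$ with $K\int_{|a|\ge R}G\,d\nu_1\le1$. Put

$$\rho_j\equiv\frac{C_1R^{p(j-1)}}{\gamma^2n_0},\qquad\lambda_j\equiv\rho_j^{1/p},\qquad J_j\equiv\{a:4\le\lambda_j|a|\le8\}.$$

The sets $J_j$ are disjoint. Let $L$ be the number of $j\ge1$ with $\rho_j\le\gamma/(C_1K^2)$. Then

$$\frac{C_1}{\gamma^2n_0}\le\rho_j\le\frac\gamma{C_1K^2}\ \ \text{for }j\in[L],\qquad L\ge\frac{\log(\gamma^3n_0/(C_1K)^2)}{2\log R}.\tag{2.3}$$

We assume $n_0,L\ge1$. With the parameters chosen in §2.3, Theorem 2.1 is otherwise vacuous for small $c$.

**The response.** Take the arrays of Lemma 2.2 to be $N\times r$. Draw $j\in[L]$ and $s\in[r]$ uniformly, and write $\rho\equiv\rho_j$. Let $e$, $w$ and $b=e+w$ be the $s$-th columns of $\lambda_jE_j$, $\lambda_jX_{j-1}$ and $\lambda_jX_j$. Put $U\equiv\{i:4\le|e_i|\le8\}$.

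**The design.** Independently, draw a uniform $\theta\in\{\pm1\}^k$ and independent signs $\chi_1,\dots,\chi_N$ of mean $\gamma$. Define $A\in\mathbb R^{N\times k}$ by $A_{ig}\equiv\theta_g\chi_ie_i$ when $i\in U$ lies in block $g$, and $A_{ig}\equiv0$ otherwise. Put $f(x)\equiv\|Ax-b\|_G$.

**Lemma 2.3.** *Given $j$, we have $K\rho/30\le\Pr[i\in U]\le K\rho$ and $\mathbf E\,G(e_i)=O(K\rho)$. Each of $\mathbf E\,G(w_i)$, $\Pr[|w_i|>1]$ and $\mathbf E[G(e_i)1_{i\notin U}]$ is $O(\rho)$.*

*Proof.* The Lévy measure of $w_i$ is at most $\nu_\rho+\nu_{K\rho}|_{\{|a|\ge R\}}$. Lemma 2.1 and the choice of $R$ give $\mathbf E\,G(w_i)=O(\rho)$. Markov's inequality then bounds $\Pr[|w_i|>1]$.

The entry $e_i$ is a sum of $P$ jumps with magnitudes in $[4,8]$. Here $P$ is Poisson with mean $\kappa=2K\rho\int_4^8a^{-1-p}da$, which lies in $[3K\rho/64,K\rho/4]$. Thus $\kappa e^{-\kappa}\le\Pr[i\in U]\le\kappa$, and $G(e_i)\le G(8)P^2$. Since $K\rho\le1$, the first two claims follow.

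If $i\notin U$ and $e_i\ne0$, then $P\ge2$. Finally, $\mathbf E[P^21_{P\ge2}]\le2\kappa^2\le\rho$ by (2.3). ∎

We use the following strong data processing inequality.

**Fact 2.1.** *([1]) Let $\sigma$ be uniform on $\{\pm1\}^t$ and jointly distributed with $Y$. Let $\chi$ have independent $\pm1$ entries of mean $\gamma$, and be independent of $(\sigma,Y)$. Then the entrywise product $\chi\sigma$ satisfies $I(\chi\sigma;Y)\le\gamma^2I(\sigma;Y)$.*

**Lemma 2.4.** *(Information Bound) For every linear map $\mathcal T:\mathbb R^{N\times r}\to\mathbb R^M$,*

$$I(\theta;\,j,s,A,\mathcal TX_j)\le\frac{\gamma^2M\log(1+K)}{Lr}.$$

*Proof.* Fix $j$ and $s$, which are independent of $\theta$. Let $Y\equiv\mathcal TX_j$. Let $W$ be the vector of magnitudes $|e_i|$, which determines $U$. Let $\sigma$ be the signs of $e$ on $U$, and let $\sigma'\equiv\chi\sigma$ on $U$.

Given $W$, the vector $\sigma$ is uniform. The signs $\theta_g\sigma'_i$ of the nonzero entries of $A$ are therefore uniform given $W$ and $\theta$, so $\theta$ is independent of $(A,W)$. By construction, $\theta$ is also independent of $(W,\sigma',Y)$. Since $A$ is a function of $(W,\theta,\sigma')$,

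$$I(\theta;A,Y)\le I(\theta;Y\mid A,W)\le I(\theta,\sigma';Y\mid W)=I(\sigma';Y\mid W).$$

By Fact 2.1, the last quantity is at most $\gamma^2I(\sigma;Y\mid W)\le\gamma^2I(e;Y)$.

The columns of $E_j$ are independent, so the sum of $I(e;Y)$ over $s\in[r]$ is at most $I(E_j;Y)$. Average over $j$ and $s$, and apply Lemma 2.2. ∎

**Lemma 2.5.** *(Reduction) Suppose we have a linear sketch $\mathcal S$ with $M$ measurements, and let $\zeta>0$. There is a linear map $\mathcal T$ into $\mathbb R^M$, determined by $\mathcal S$, such that from $(\mathcal S,j,s,A,\mathcal TX_j)$ one can find, with probability at least $0.66$:*

- *$\hat x\in\mathbb R^k$ with $f(\hat x)\le C\min f+\zeta$, if the sketch solves $C$-regression;*
- *$\hat x\in\{\pm1\}^k$ with $f(\hat x)\le(1+3\varepsilon)\min_{\{\pm1\}^k}f$, if it solves $\varepsilon$-evaluation and $\varepsilon\le1/3$.*

*Proof.* If $d=1$, use the input $(A,b)$, in which $b=\lambda_jX_j$. If $d\ge2$, use the matrix and right-hand side

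$$\begin{bmatrix}A&\lambda_jX_j\\0&\Lambda I_r\end{bmatrix},\qquad\begin{bmatrix}0\\-\Lambda u_s\end{bmatrix},$$

where $u_s$ is the $s$-th unit vector and $\Lambda$ is a large number. In both cases, pad with zero rows. Let $\mathcal T$ be the restriction of $\mathcal S$ to the positions holding $\lambda_jX_j$. All other entries are known, so by linearity the sketch of the input can be computed from the given data.

The case $d=1$ is now immediate. For $d\ge2$, the cost of a point $(x,y)$ is

$$\|Ax+\lambda_jX_jy\|_G+\|\Lambda(y+u_s)\|_G,$$

which equals $f(x)$ when $y=-u_s$. For evaluation, minimize the estimate over $x\in\{\pm1\}^k$ with $y=-u_s$.

For regression, any $C$-approximate solution $(\hat x,\hat y)$ has cost at most $C\min f\le C\|b\|_G$. By Lemma 2.1,

$$f(\hat x)^{1/2}\le(C\min f)^{1/2}+\|\lambda_jX_j(\hat y+u_s)\|_G^{1/2}.$$

Also $\|\Lambda(\hat y+u_s)\|_G\le C\|b\|_G$. Since $G$ is unbounded, for each instance the last term of the display tends to zero as $\Lambda\to\infty$, uniformly over such solutions. So some fixed $\Lambda$ ensures $f(\hat x)\le C\min f+\zeta$ for all such solutions, outside a set of instances of probability $0.001$. ∎

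### 2.3 Proof of Theorem 2.1.

*Proof.* Take $\hat x$ from Lemma 2.5, and guess $\hat\theta_g\equiv\mathrm{sign}(\hat x_g)$, breaking ties arbitrarily. The objective splits over the blocks as $f(x)=\sum_gf_g(\theta_gx_g)$, where

$$f_g(y)\equiv\sum_{i\in\text{block }g}G(y\chi_ie_i1_{i\in U}-b_i).$$

In each part we define *good* blocks, and show two things conditionally on $j$:

- (a) each block is good with probability at least $0.99$;
- (b) the expected number of good blocks guessed wrongly, counted only when Lemma 2.5 succeeds, is at most $0.01k$.

**Parts 1 and 2.** Take $K=1$ and $\gamma=C_2\varepsilon$, for a large constant $C_2$. Let $\Gamma_g\equiv f_g(0)-f_g(1/2)$ in part 1, and $\Gamma_g\equiv f_g(-1)-f_g(1)$ in part 2. In both cases $\Gamma_g$ is a sum of $n_0$ independent terms $\delta_i1_{i\in U}$. Put $q\equiv\Pr[|w_i|>1]$. By Lemma 2.3 and (2.3), $q\le\gamma/6$.

In part 1, $\delta_i=H(b_i)-H(b_i-\chi_ie_i/2)$, so $|\delta_i|\le4$ on $U$. If $i\in U$ and $|w_i|\le1$, both arguments lie on the same linear piece of $H$, and $\delta_i=\chi_i|e_i|/2$. Hence

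$$\mathbf E[\delta_i\mid i\in U]\ge2\gamma(1-q)-4q\ge\gamma.$$

In part 2, $\delta_i=\chi_i\,(G(2e_i+w_i)-G(w_i))$. Hence

$$\mathbf E[\delta_i\mid i\in U]\ge\gamma\big((1-q)G(7)-O(\rho)\big)\ge\gamma G(7)/2.$$

By Lemma 2.1, $|\delta_i|\le G(16)+2\sqrt{G(16)G(w_i)}$ on $U$, so $\mathbf E[\delta_i^2\mid i\in U]=O(1)$.

In both parts, then, $\mathbf E\,\Gamma_g\ge2c_1\gamma n_0\rho$ for a constant $c_1>0$, and $\mathrm{Var}\,\Gamma_g=O(n_0\rho)$. Call block $g$ good if $\Gamma_g\ge c_1\gamma n_0\rho$. By Chebyshev's inequality, this fails with probability $O(1/(\gamma^2n_0\rho))=O(1/C_1)$. This gives (a).

Suppose that a good block is guessed wrongly, so that $\theta_g\hat x_g\le0$. In part 1, convexity and $\Gamma_g>0$ give $f_g(\theta_g\hat x_g)\ge f_g(0)$. Resetting $\hat x_g$ to $\theta_g/2$ thus lowers $f$ by at least $\Gamma_g$. In part 2, resetting it to $\theta_g$ does the same.

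When Lemma 2.5 succeeds, all these changes together can lower $f$ by at most $3\varepsilon f(\theta)+\zeta$. By Lemmas 2.1 and 2.3, $f(\theta)\le8\|e\|_G+2\|w\|_G$ has expectation $O(N\rho)$. Taking $\zeta\le\varepsilon N\rho_1$, the expectation in (b) is

$$O\!\left(\frac{\varepsilon N\rho}{\gamma n_0\rho}\right)=O(k/C_2).$$

This gives (b).

For the claim about one vector, take $k=r=1$. The median of a constant number of independent sketches succeeds with probability $5/6$. From $A$ and the sketch of $b$ we can form the sketches of $A-b$ and $-A-b$, and so estimate both $f(1)$ and $f(-1)$ with probability $2/3$. This supplies the $\hat x$ used in part 2.

**Part 3.** Take $\gamma=1$, so that every $\chi_i=1$. Call a block good if it contains at least $Kn_0\rho/120$ indices $i\in U$ with $|w_i|\le1$. The number of such indices is binomial, with mean at least $Kn_0\rho/60\ge C_1/60$. Chebyshev's inequality gives (a).

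If a good block is guessed wrongly, each of these indices has a residual of magnitude at least $3$. The block then contributes at least $G(3)Kn_0\rho/120$ to $f(\hat x)$. At $x=\theta$, on the other hand, the residuals have magnitudes $|w_i+e_i1_{i\notin U}|$, so $\mathbf E f(\theta)=O(N\rho)$ by Lemma 2.3. Taking $\zeta\le N\rho_1$, the expectation in (b) is $O(Ck/K)$. This gives (b) when $K$ is a large multiple of $C$.

**Conclusion.** By (a), (b) and Lemma 2.5, the expected fraction of wrong guesses is at most $0.36$. The bits $\theta_g$ are independent. Fano's inequality and the concavity of the binary entropy $h_2$ therefore give

$$I(\theta;\hat\theta)\ge k(\log2-h_2(0.36))\ge k/30.$$

The sketch is independent of the instance, so Lemma 2.4 applies conditionally on it. We obtain

$$M\ge\frac{krL}{30\gamma^2\log(1+K)}.$$

Since $kr\ge d^2/5$ and $n_0=\Omega(n/d)$, the bound on $L$ in (2.3) completes the proof. ∎

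## 3 A Matching Sketch.

We assume $n\ge2$. Hidden constants in this section are absolute. The proof of the next theorem is in §3.3.

**Theorem 3.1.** *(Upper Bounds) For $\varepsilon\in(0,1)$ there are random matrices, not depending on $G$, with the following guarantees.*

1. *With $O(d\varepsilon^{-2}\log(n/\varepsilon))$ rows, they solve $(1+\varepsilon)$-regression for each $G$ with concave influence. With $d=1$, they estimate $\|z\|_G$ within $1\pm\varepsilon$ for any one vector $z$, with probability $2/3$.*
2. *With $d$ replaced by $d+\log\log(2n/\varepsilon)$ in this bound, they solve $\varepsilon$-evaluation for all such $G$ simultaneously.*
3. *With $O(d\log n)$ rows, they solve $O(1/C_G)$-regression for each $G$ satisfying (1.1).*

**The sketch.** We prove error bounds of $O(\varepsilon)$, and may assume that $\varepsilon$ is a small power of $1/4$. Let $V\subset\mathbb R^n$ be a subspace of dimension at most $D$, and let $B$ be a large constant multiple of $D/\varepsilon^2$.

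Let $t_0$ be the power of two in $(\varepsilon/2n,\varepsilon/n]$, and let $t_1\equiv\varepsilon^{-2}$. The *levels* are the powers of two $t$ with $t_0\le t<t_1$. Level $t$ is a $B\times n$ matrix $S_t$ with independent entries, each the difference of two independent Poisson variables of mean $t/2$. The sketch $S$ stacks independent matrices $S_t$ with $B$ Gaussian rows and $B$ Cauchy rows. It has $O(B\log(n/\varepsilon))$ rows.

The sets $\{y:|\langle y,z\rangle|>v\}$, for $z\in V$ and $v>0$, are unions of two halfspaces determined by the projection of $y$ to $V$. They therefore have VC dimension $O(D)$, and the following bounds apply.

**Fact 3.1.** *Consider a family of sets of VC dimension $O(D)$, and $B$ independent samples from a distribution. Let $F$ and $\hat F$ denote the true and empirical probabilities of a set. There is a constant $C'$ such that:*

1. *([13, 7]) If $\eta,q,\delta\in(0,1/2]$ and $B\ge C'\eta^{-2}q^{-1}(D\log(1/q)+\log(1/\delta))$, then with probability at least $1-\delta$, every set has $|\hat F-F|\le\eta\max\{F,q\}$.*
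2. *([21, Theorems 2.6.7 and 2.14.1]) If all the sets lie in one set of probability $\Phi$, then $\big\|\sup|\hat F-F|\big\|_{L^3}\le C'\sqrt{D/B}\,\Phi^{1/3}$.*

Apply part 2, with $\Phi=1$, to $B$ rows of independent $p$-stable entries, for a fixed $p\in[1,2]$. It shows that the normalized median estimator of [8] gives a value $\hat\ell_p(z)=(1\pm\varepsilon)\|z\|_p$ for all $z\in V$, with probability $0.995$. Let $\mathcal E$ be this event for both $p=1$ and $p=2$.

### 3.1 The Estimator.

Fix $z\in\mathbb R^n$, and let $\xi_t$ be one coordinate of $S_tz$. It is a sum of randomly signed jumps $\pm z_i$, where the number of jumps for each $i$ is Poisson with mean $t$. Put $F_t(v)\equiv\Pr[|\xi_t|>v]$. For functions on $(0,\infty)$, define the symmetric bilinear form

$$\langle P,P'\rangle\equiv\iint_{\mathcal R}P(v)P'(v')\,dv\,dv',\qquad\mathcal R\equiv\{(v,v'):|v-v'|<1<v+v'\}.$$

**Lemma 3.1.** *(Telescoping) If $\|z\|_2\ge1/3$, then*

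$$(1-7\varepsilon)\|z\|_H\le\sum_t\frac{\langle F_t,F_t\rangle}{4t}\le\|z\|_H.$$

*Proof.* The defect $\Delta$ of §1.1 is even in each argument and vanishes on the axes. On the positive quadrant its mixed derivative is, almost everywhere,

$$\tfrac12H''(y-y')-\tfrac12H''(y+y')=\tfrac12\,1_{\mathcal R}(y,y').$$

So for an independent copy $\xi_t'$ of $\xi_t$, we have $\mathbf E\,\Delta(\xi_t,\xi_t')=\langle F_t,F_t\rangle/2$.

Both $\xi_t+\xi_t'$ and $\xi_t-\xi_t'$ are distributed as $\xi_{2t}$. With $\phi(t)\equiv\mathbf E\,H(\xi_t)/t$, it follows that

$$\frac{\langle F_t,F_t\rangle}{4t}=\phi(t)-\phi(2t).$$

The sum in the lemma is therefore $\phi(t_0)-\phi(t_1)$.

The function $a\mapsto H(\sqrt a)$ is concave and subadditive. Applying Jensen's inequality to the signs of the jumps gives $\phi(t_0)\le\|z\|_H$. The outcomes with exactly one jump give $\phi(t_0)\ge e^{-nt_0}\|z\|_H\ge(1-\varepsilon)\|z\|_H$. Finally, $H(a)\le|a|$ and $\mathbf E\,\xi_t^2=t\|z\|_2^2$, so

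$$0\le\phi(t_1)\le\varepsilon\|z\|_2\le6\varepsilon H(\|z\|_2)\le6\varepsilon\|z\|_H.\qquad∎$$

Let $\hat F_t(v)$ be the fraction of the coordinates of $S_tz$ that exceed $v$ in magnitude. Trim it by putting $\beta\equiv\varepsilon^{3/2}$ and $\tilde F_t\equiv\max\{\hat F_t-\beta,0\}$. Our estimate of $\|z\|_H$, which is a function of $Sz$, is

$$\mathrm{Est}(z)\equiv\begin{cases}\hat\ell_2(z)^2/2&\text{if }\hat\ell_2(z)\le1/2,\\ \sum_t\langle\tilde F_t,\tilde F_t\rangle/4t&\text{otherwise.}\end{cases}$$

Assume $\mathcal E$, and let $z\in V$. In the first case $\|z\|_2\le1$, so $\|z\|_H=\|z\|_2^2/2$. In the second case Lemma 3.1 applies. Hence

$$\big|\mathrm{Est}(z)-\|z\|_H\big|\le7\varepsilon\|z\|_H+\sum_t\mathrm{Err}_t(z),\qquad\mathrm{Err}_t(z)\equiv\frac{\langle|\tilde F_t-F_t|,\ \tilde F_t+F_t\rangle}{4t}.\tag{3.4}$$

### 3.2 Error Bounds.

The sum in Lemma 3.1 remains $O(\|z\|_H)$ when one factor is replaced by its cube root. This slack will pay for the sampling error.

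**Lemma 3.2.** *(Summability) For a vector $z$ of any length, let $Q(v)\equiv\sum_i\min\{1,z_i^2/v^2\}$ and $P_t\equiv\min\{1,tQ\}$. Then $F_t\le P_t$, and*

$$\sum_t\langle P_t^{1/3},P_t\rangle/t=O(\|z\|_H).$$

*Proof.* A jump of magnitude more than $v$ occurs with probability at most $t\,|\{i:|z_i|>v\}|$. The sum of the other jumps has variance $t\sum_{|z_i|\le v}z_i^2$. Chebyshev's inequality gives $F_t\le P_t$.

Summing geometric series on the two sides of $t=1/Q(v')$,

$$\sum_t\frac{P_t(v)^{1/3}P_t(v')}t\le Q(v)^{1/3}\sum_tt^{-2/3}\min\{1,tQ(v')\}=O\big(Q(v)^{1/3}Q(v')^{2/3}\big).$$

We integrate $Q(v)^{1/3}Q(v')^{2/3}$ over $\mathcal R$ in two parts.

*Case $v,v'\ge1/2$.* The integrand is at most $Q(v)+Q(v')$, and each horizontal or vertical section of $\mathcal R$ has length at most $2$. Moreover,

$$\int_{1/2}^\infty Q(v)\,dv\le2\sum_i\min\{z_i^2,|z_i|\}\le4\|z\|_H.$$

*Case $u\equiv\min\{v,v'\}<1/2$.* The other variable lies in $(1-u,1+u)$, where $Q\le4Q(1)$. Also $Q(u)\le Q(1)/u^2$. The integrand is thus at most $4Q(1)u^{-4/3}$, on a section of length $2u$. The integral is $O(Q(1))$, and $Q(1)\le2\|z\|_H$. ∎

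Call level $t$ *good* if, for all $z\in V$ and $v>0$,

$$|\tilde F_t(v)-F_t(v)|\le2\varepsilon F_t(v)^{1/3}\qquad\text{and}\qquad\tilde F_t(v)\le2F_t(v).$$

Otherwise call it *bad*.

**Lemma 3.3.** *(Good Levels) Each level is good with probability at least $1-e^{-D}$. For every $z\in V$, the sum of $\mathrm{Err}_t(z)$ over the good levels is $O(\varepsilon)\|z\|_H$.*

*Proof.* The second claim follows from Lemma 3.2. For the first, apply Fact 3.1(1) to each $q=2^{-i}\in[\beta,1/2]$, with $\eta=\varepsilon q^{-2/3}/2\le1/2$ and $\delta=2^{-i}e^{-D}$. The number of samples required is $O(\varepsilon^{-2}2^{-i/3}iD)=O(D/\varepsilon^2)$. All the conclusions hold together with probability at least $1-e^{-D}$.

If $F\in[q,2q]$ for such a $q$, then $|\hat F-F|\le\eta F\le\min\{F,\varepsilon F^{1/3}\}$. Trimming changes $\hat F$ by at most $\beta\le\varepsilon F^{1/3}$, so both inequalities hold. If $F<\beta$, the choice $q=\beta$ gives $\hat F\le F+\beta/2$. Then $0\le\tilde F\le F\le\varepsilon F^{1/3}$. ∎

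A union bound over the levels would require $D$ to be at least about $\log\log n$. For regression we avoid this by bounding the expected error of the bad levels.

**Lemma 3.4.** *(Bad Levels) Let $z^1,\dots,z^D\in V$, and let $\mathcal P\equiv\{\sum_jc_jz^j:|c_j|\le1\}$. Then*

$$\mathbf E\sum_{t\text{ bad}}\ \sup_{z\in\mathcal P}\mathrm{Err}_t(z)=O(\varepsilon/D)\sum_j\|z^j\|_H.$$

*Proof.* Let $\bar z$ be the concatenation of the vectors $Dz^j$, so that $\|\bar z\|_H\le D^2\sum_j\|z^j\|_H$. Let $\bar P_t$ be the function that Lemma 3.2 assigns to $\bar z$.

For $z\in\mathcal P$, the set $\{y:|\langle y,z\rangle|>v\}$ lies in the envelope $\{y:\max_j|\langle y,Dz^j\rangle|>v\}$. By a union bound, a row of $S_t$ falls in the envelope with probability at most $\bar P_t(v)$.

We have $|\tilde F-F|\le|\hat F-F|+\min\{F,\beta\}$, and $\min\{F,\beta\}\le\varepsilon F^{1/3}$. So Fact 3.1(2) gives

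$$\Big\|\sup_{\mathcal P}|\tilde F_t(v)-F_t(v)|\Big\|_{L^3}=O(\varepsilon)\,\bar P_t(v)^{1/3}.$$

Let $X$ be the number of rows of $S_t$ in the envelope for $v'$. Since $\beta B\ge2$, we have $\tilde F_t(v')\le(X-2)_+/B$ on $\mathcal P$. As $X$ is binomial,

$$\mathbf E(X-2)_+^3\le\mathbf E\,X(X-1)(X-2)\le B^3\bar P_t(v')^3.$$

Therefore $\|\sup_{\mathcal P}(\tilde F_t(v')+F_t(v'))\|_{L^3}\le2\bar P_t(v')$.

By the inequalities of Hölder and Minkowski,

$$\Big\|\sup_{\mathcal P}\mathrm{Err}_t\Big\|_{L^{3/2}}=O(\varepsilon)\,\langle\bar P_t^{1/3},\bar P_t\rangle/t.$$

The indicator that level $t$ is bad has $L^3$ norm at most $e^{-D/3}$. By Hölder's inequality and Lemma 3.2, the expectation in the lemma is $O(\varepsilon e^{-D/3})\|\bar z\|_H$. The claim follows because $D^3e^{-D/3}$ is bounded. ∎

### 3.3 Proof of Theorem 3.1.

*Proof.* Suppose that $G$ has concave influence. A non-negative, non-decreasing, concave function on $(0,\infty)$ is the sum of a constant, a linear function, and a mixture of the functions $\min\{a/\tau,1\}$, all with non-negative weights. Integrating this representation of $G'$ gives

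$$G(a)=\alpha_1|a|+\alpha_2a^2+\int_0^\infty H_\tau(a)\,\mu(d\tau),$$

for some $\alpha_1,\alpha_2\ge0$ and a positive measure $\mu$. Define

$$\mathrm{Est}_G(z)\equiv\alpha_1\hat\ell_1(z)+\alpha_2\hat\ell_2(z)^2+\int_0^\infty\tau\,\mathrm{Est}(z/\tau)\,\mu(d\tau).$$

Let $V$ be the span of $b$ and the columns of $A$.

**Part 2.** Take $D=d+1+O(\log\log(2n/\varepsilon))$, so that all levels are good with probability $0.99$. When this and $\mathcal E$ hold, (3.4) and Lemma 3.3 give $\mathrm{Est}(z)=(1\pm O(\varepsilon))\|z\|_H$ on $V$. Since $V$ is closed under scaling, $\mathrm{Est}_G(z)=(1\pm O(\varepsilon))\|z\|_G$ on $V$, for every $G$ with concave influence.

**Part 1.** Take $D=d+1$, and let $\mathcal P$ be as in Lemma 3.4. Apply (3.4) and Lemmas 3.3 and 3.4 to $\mathcal P/\tau$, and integrate against $\tau\,\mu(d\tau)$. By Markov's inequality, with probability at least $0.9$,

$$\big|\mathrm{Est}_G(z)-\|z\|_G\big|\le O(\varepsilon)\Big(\|z\|_G+\max_j\|z^j\|_G\Big)\qquad\text{for all }z\in\mathcal P.\tag{3.5}$$

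For a single vector $z$, take $V$ to be its span and every $z^j=z$.

Now consider regression. Under $\mathcal E$, the sketch is injective on $V$. So the decoder can recognize and solve the case $\mathtt{OPT}=0$ by solving $SAx=Sb$.

Otherwise, let $\mathcal B\equiv\{z\in V:\|z\|_G\le2\,\mathtt{OPT}\}$, a compact neighborhood of zero in $V$. Choose a basis of $V$ from $\mathcal B$ with the largest possible absolute determinant, and pad it with zeros to obtain $z^1,\dots,z^D$. By Cramer's rule, $\mathcal B\subset\mathcal P$. So (3.5) bounds the error by $O(\varepsilon)\mathtt{OPT}$ throughout $\mathcal B$.

The decoder outputs a point $\hat x$ that minimizes, up to a factor $1+\varepsilon$,

$$\Psi(x)\equiv\sup_{0\le\lambda\le1}\mathrm{Est}_G(\lambda(Ax-b)).$$

This function is determined by $SA$ and $Sb$. At a true optimum, the whole segment from zero to the residual lies in $\mathcal B$, so there $\Psi\le(1+O(\varepsilon))\mathtt{OPT}$. For any $x$, the last point of its segment that lies in $\mathcal B$ shows that

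$$\Psi(x)\ge\min\{\|Ax-b\|_G,\ 2\,\mathtt{OPT}\}-O(\varepsilon)\mathtt{OPT}.$$

For small $\varepsilon$, the two bounds give $\|A\hat x-b\|_G\le(1+O(\varepsilon))\mathtt{OPT}$.

**Part 3.** For $G$ satisfying (1.1) and $a>0$, put

$$\psi(a)\equiv\inf_{u>0}\frac{G(u)}u\Big(1+\frac au\Big).$$

This function is concave and non-decreasing. Taking $u=a$ gives $\psi(a)\le2G(a)/a$. Applying (1.1) separately for $u\ge a$ and $u<a$ gives $\psi(a)\ge C_GG(a)/a$.

The measure $\tilde G(a)\equiv\int_0^{|a|}\psi$ has concave influence, and lies between $|a|\psi(|a|)/2$ and $|a|\psi(|a|)$. Hence $C_GG/2\le\tilde G\le2G$. Apply part 1 to $\tilde G$ with a constant $\varepsilon$. ∎

## 4 Tight Bounds.

We first combine the two sections for measures with two power regimes.

**Theorem 4.1.** *(Dichotomy) Let $p_0,p_1\in[1,2]$. Suppose that $G(a)$ is within constant factors of $|a|^{p_0}$ for $|a|\le1$, and of $|a|^{p_1}$ for $|a|\ge1$. Let $C$ be a sufficiently large constant, depending on $G$, and let $n\ge2d^2$. The least number of rows that solves $C$-regression is $\Theta(d)$ if $p_0\le p_1$, and $\Theta(d\log n)$ if $p_0>p_1$.*

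*Proof.* At least $d$ rows are always needed. Indeed, if $A$ has full column rank and $b=Ax$ for a Gaussian $x$, then $\mathtt{OPT}=0$, and $x$ must be recovered exactly from $SAx$.

If $p_0\le p_1$, then $\|z\|_G=\Theta(\|z\|_{p_0}^{p_0}+\|z\|_{p_1}^{p_1})$. By the remark after Fact 3.1, two stable sketches with $O(d)$ rows estimate this on the span of $A$ and $b$.

If $p_0>p_1$, then (1.2) holds for any $p\in(p_1,p_0)$. Apply Theorems 2.1(3) and 3.1(3). ∎

### 4.1 Proof of Theorem 1.1.

*Proof.* If $n\ge(d/\varepsilon^2)^2$, then $n\varepsilon^3/d\ge n^{1/4}\ge1/\varepsilon$. For small $\varepsilon$, both $\log(cn\varepsilon^3/d)$ and $\log(n/\varepsilon)$ are therefore $\Theta(\log n)$. Theorem 2.1(1) gives the lower bound on measurements, and Theorem 3.1(1) gives the upper bound on rows. A matrix with $m$ rows makes $m(d+1)$ measurements, so both bounds are tight. ∎

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4(6), 1976.

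[2] K. L. Clarkson, R. Wang, and D. P. Woodruff. Dimensionality reduction for Tukey regression. In *ICML*, 2019.

[3] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[4] K. L. Clarkson and D. P. Woodruff. Sketching for M-estimators: A unified approach to robust regression. In *SODA*, 2015.

[5] M. B. Giles and L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.*, 24(4), 2014.

[6] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[7] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 45(3), 2011.

[8] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

[9] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

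[10] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

[11] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*, 11(3), 1983.

[12] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[13] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62(3), 2001.

[14] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.

[15] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

[16] A. Munteanu, S. Omlor, and D. P. Woodruff. Almost linear constant-factor sketching for $\ell_1$ and logistic regression. arXiv:2304.00051.

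[17] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022.

[18] S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy-Khintchine representation theorem. arXiv:2410.17426.

[19] E. Price and D. P. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. In *FOCS*, 2011.

[20] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[22] E. Verbin and Q. Zhang. Rademacher-sketch: A dimensionality-reducing embedding for sum-product norms, with an application to earth-mover distance. In *ICALP*, 2012.
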